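\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Low-Rank ROC-Optimizing Support Vector Machines\\ Generically Miss the Optimal AUC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ROC--SVM is scaled to large samples by drawing $O(n)$ pairs and restricting the kernel to $d\ll n$ Nystr\"om landmarks. We ask whether the fitted score attains the optimal AUC. For every fixed kernel in a broad class, and for an open dense set of pairs of class densities, it does not. If $d=o(n)$ and the kernel approximation is asymptotically accurate, the AUC stays bounded away from the optimum, even when an oracle chooses the regularization parameter. For the Gaussian kernel the same holds without any approximation. These results do not follow from the known inconsistency of the pairwise hinge loss: we exhibit a fixed kernel for which the full-rank ROC--SVM, trained on only $n$ sampled pairs, attains the optimal AUC for all densities. With this kernel, sampling pairs preserves consistency and low-rank approximation destroys it, although neither changes the limiting hinge risk.
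\end{abstract}

\section{Introduction}
When one class is rare, a binary classifier is usually judged by how well it orders the observations. Let $X^+\sim P$ and $X^-\sim Q$ be independent predictors in $\mathbb{R}^p$ from the two classes. The area under the ROC curve of a score $f$ is
\[
\AUC(f)=\mathbb{P}\{f(X^+)>f(X^-)\}+\tfrac12\mathbb{P}\{f(X^+)=f(X^-)\}.
\]
Given $n_+$ positives indexed by $I_+$ and $n_-$ negatives indexed by $I_-$, with $n=n_++n_-$, the ROC--SVM of \citet{rak} solves
\begin{equation}\label{eq:full}
\min_{f\in\cH}\ \frac1{n_+n_-}\sum_{i\in I_+}\sum_{j\in I_-}[1-f(x_i)+f(x_j)]_++\frac\lambda2\|f\|^2,
\end{equation}
where $\cH$ is the reproducing kernel Hilbert space of a kernel $K$. It is the bipartite case of the ranking SVM \citep{joa}. \citet{bae} make \eqref{eq:full} scalable by combining an incomplete U-statistic \citep{ccb} with the Nystr\"om approximation \citep{ws}. They bound the resulting change in the training hinge loss, by a quantity that grows with $n$, and they observe little change in AUC in experiments. Whether the AUC converges to its optimal value is left open.

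Two lines of earlier work bear on this question. \citet{rudi} and \citet{della} show, for pointwise losses, that far fewer than $n$ landmarks preserve the risk of a kernel machine. This suggests that the approximation is harmless. On the other hand, \citet{ul} show that minimizers of the pairwise hinge risk can be step functions, which tie points of different likelihood ratio, and \citet{gz} prove that minimizing this risk need not maximize the AUC. These are statements about the loss, and they do not determine what the algorithm does. A fitted score is only close to a step function. Its AUC depends on how a vanishing residual orders the points within each step, and the limiting hinge risk says nothing about that order.

In this article, we analyze the order through the optimality conditions of the fitted score. Our main result is that a low-rank ROC--SVM is inconsistent for a generic distribution, whatever the regularization parameter, and that so is the exact ROC--SVM with a Gaussian kernel. We then show that the loss alone is not responsible. For certain hierarchical kernels the unmodified ROC--SVM is consistent for all densities, even with $n$ sampled pairs, and we locate the boundary of this property in a family of such kernels. The positive result uses an idea from the study of interpolation in regression, namely that the fine-scale part of a kernel acts as a ridge \citep{mal,haas}. Here that ridge moves the scores by a vanishing amount, and we show that it nevertheless decides their order.

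Section~\ref{sec:set} fixes the setting. Section~\ref{sec:low} treats the low-rank ROC--SVM and Section~\ref{sec:tree} the full-rank one. Section~\ref{sec:app} applies the results to explicit models, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{ROC-SVM with Sampled Pairs and Landmarks}\label{sec:set}
\subsection{Setting}
Let $\cP$ be the set of pairs $(P,Q)$ that have Lebesgue densities, with the total variation metric. Put $\mu=P+Q$ and $\eta=dP/d\mu$, and let $\ell=\eta/(1-\eta)$ be the likelihood ratio. The score $\eta$ maximizes the AUC. As in \citet{clv}, the regret $\Reg(f)=\AUC(\eta)-\AUC(f)$ equals
\begin{equation}\label{eq:reg}
\iint[\eta(x)-\eta(x')]_+\Big(\one\{f(x)<f(x')\}+\tfrac12\one\{f(x)=f(x')\}\Big)\,d\mu(x)\,d\mu(x').
\end{equation}

The two samples are independent and i.i.d. Independently of them, we draw $B$ pairs uniformly with replacement from $I_+\times I_-$, and we let $\omega_{ij}$ be the fraction of draws equal to $(i,j)$. The case $B=\infty$ means $\omega_{ij}=1/(n_+n_-)$. Throughout,
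\[
\min(n_+,n_-,B)\ge n/M\quad\text{for a constant } M.
\]
Write $\pi=P\otimes Q$, and let $\hat\pi$ put mass $\omega_{ij}$ at $(x_i,x_j)$. With $\delta f(x,x')=f(x)-f(x')$, the hinge risks are
\[
R(f)=\int[1-\delta f]_+\,d\pi,\qquad \hat R(f)=\int[1-\delta f]_+\,d\hat\pi .
\]
For a closed subspace $\cH_0\subseteq\cH$, which may depend on the data, we study
\[
\hat f_\lambda=\mathop{\rm argmin}_{f\in\cH_0}\ \hat R(f)+\frac\lambda2\|f\|^2 .
\]
Write $K_x=K(\cdot,x)$. The method of \citet{bae} takes $\cH_0$ to be the span of $K_x$ over $d$ landmarks $x$. We call $\cH_0=\cH$ the full-rank case.

Let $\Pi$ be the orthogonal projection onto $\cH_0$. Let $\bK$ and $\tilde\bK$ be the Gram matrices of the $K_{x_i}$ and of the $\Pi K_{x_i}$, and put $\cE_2=\|\bK-\tilde\bK\|_2$. We call the approximation \emph{accurate} if $\cE_2=\oP(n)$. For a bounded kernel and uniformly sampled landmarks this holds whenever $d\to\infty$ \citep[compare][]{dm}. Indeed, $\cE_2/n$ is at most the Hilbert--Schmidt distance between the averages of $K_x\otimes K_x$ over the sample and over the landmarks, which is $\OP(d^{-1/2})$.

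We use the following nested partitions of $\mathbb{R}^p$. Apply the standard normal distribution function $\Phi$ to each coordinate of $x$ and interleave the binary digits of the results. The \emph{cell} $C_k(x)$ is the box of points that share the first $k$ digits with $x$. The level-$k$ cells form a partition $\cC_k$, and each has probability $2^{-k}$ under $G=N_p(0,I)$. We write $\phi(x)$ for $\Phi$ applied to the first coordinate of $x$.

\begin{definition}{\bf (Admissible kernel)}
A kernel is admissible if $K(x,x)\le1$ and $\sup_{x'\in C_k(x)}\|K_{x'}-K_x\|\to0$ for every $x$, and $\cH$ is dense in $L^1$ of every finite Borel measure.
\end{definition}
The Gaussian, Laplace and Mat\'ern kernels are admissible.

\subsection{Convergence of the Hinge Risk}
The usual range of regularization is
\begin{equation}\label{eq:window}
\lambda\in[\underline\lambda_n,\bar\lambda_n],\qquad \bar\lambda_n\to0,\qquad n\underline\lambda_n\to\infty .
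\end{equation}
In this range, a standard argument shows that neither approximation affects the limiting hinge risk. Let $R^*$ be the infimum of $R$ over bounded measurable functions.

\begin{proposition}\label{prop:risk}
If $K$ is admissible and the approximation is accurate, then $R(\hat f_\lambda)$ and $\hat R(\hat f_\lambda)$ converge to $R^*$ in probability, uniformly over \eqref{eq:window}.
\end{proposition}
In particular, the difference of training losses studied by \citet{bae} tends to zero.

\section{Inconsistency of the Low-Rank ROC-SVM}\label{sec:low}
\subsection{Stationarity versus Correct Ordering}
Fix an admissible kernel, and let
\[
\xi(x,x')=K_x-K_{x'},\qquad g_f=\int_{\{\delta f<1\}}\xi\,d\pi,\qquad \tau(f)=\pi(\delta f=1).
\]
When $\tau(f)=0$, the gradient of $R(f)+\lambda\|f\|^2/2$ is $\lambda f-g_f$. The following quantity measures how far every score must be from being both optimally ordered and stationary:
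\begin{equation}\label{eq:gap}
\Delta(P,Q)=\inf_{f\in\cH,\ \lambda\ge0}\Big\{\Reg(f)+\big[\|\lambda f-g_f\|-4\tau(f)\big]_+\Big\}.
\end{equation}
Let $\Delta_0\ge\Delta$ be the same infimum with $\lambda=0$.

\begin{proposition}\label{prop:gap}
\begin{enumerate}
\item[(i)] The set $\{\Delta>0\}$ is open and dense in $\cP$.
\item[(ii)] We have $\Delta_0>0$ if the law of $\eta$ under $\mu$ has no atoms and, for some $s,t\in(0,\infty)$,
\begin{equation}\label{eq:crit}
t\,Q(\ell>s)>1\quad\text{and}\quad s\,Q(\ell>s)>P(\ell<t).
\end{equation}
\end{enumerate}
\end{proposition}

The idea is as follows. At a stationary score without ties, the upward pull on the positives at $x$ equals the downward pull on the negatives at $x$. If the score also orders correctly, this balance becomes a functional equation for the optimal ROC curve. A generic curve does not satisfy it.

\subsection{Lower Bound on the Regret}
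\begin{theorem}\label{thm:low}
Let $K$ be admissible and the approximation accurate. Assume one of the following.
\begin{enumerate}
\item[(a)] $\cH_0$ is spanned by $K_{x_i}$ for $d=o(n)$ training points, chosen by any rule, and $\Lambda_n=(0,\infty)$.
\item[(b)] $K$ is a Gaussian kernel, $\cH_0$ is arbitrary, and $\Lambda_n=[n^{-M},\infty)$.
\end{enumerate}
Then, for every $(P,Q)\in\cP$ and uniformly in $\lambda\in\Lambda_n$,
\[
\Reg(\hat f_\lambda)\ \ge\ \max\big(\Delta,\ \Delta_0-\sqrt{2\lambda}\big)-\oP(1).
\]
Hence, on the open dense set $\{\Delta>0\}$,
\[
\mathbb{P}\Big\{\sup_{\lambda\in\Lambda_n}\AUC(\hat f_\lambda)\le\AUC(\eta)-\Delta/2\Big\}\to1 .
\]
\end{theorem}

Because the bound is uniform in $\lambda$, it covers cross-validation and oracle tuning. In (a) the landmarks may depend on the labels. Case (b) includes $K$-means landmarks and the original problem \eqref{eq:full}. Since smooth densities are dense in $\cP$, the failure also occurs on a dense set of smooth densities.

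\section{Consistency of the Full-Rank ROC-SVM}\label{sec:tree}
\subsection{Tree Kernels}
\begin{definition}{\bf (Tree kernel)}
Let $c_0\ge c_1\ge\dots>0$ sum to one, and put $t_k=\sum_{l\ge k}c_l$. The tree kernel with these weights is
\[
K(x,x')=\sum_{k\ge0}c_k\one\{x'\in C_k(x)\}.
\]
\end{definition}
Tree kernels are admissible, since $\cH$ contains the indicator of every cell. They need no low-rank approximation to be scalable. The cells cut out at most $2n-1$ distinct nonempty subsets of the sample, and $\bK=\bV\bV^\top$ with one scaled indicator column for each subset. Once the tree of subsets is built, multiplication by $\bV$ or $\bV^\top$ takes one pass through it. A subgradient step on $B$ pairs therefore costs $O(n+B)$.

\subsection{Universal Consistency}
\begin{theorem}\label{thm:tree}
Let $K$ be a tree kernel and $\cH_0=\cH$. Assume that $kc_k/t_k\to0$, or that $B=\infty$ and $c_k/t_k\to0$. Then, for every $(P,Q)\in\cP$, $\Reg(\hat f_\lambda)\to0$ in probability, uniformly over \eqref{eq:window}.
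\end{theorem}

The deep levels of the kernel shift each training score by a small multiple of its dual weight. Test points receive no such shift. Where the training scores are tied, the test scores are therefore ordered by the dual weights, and we show that these encode $\eta$. A space of dimension $o(n)$ cannot treat training and test points so differently, which is the reason behind Theorem~\ref{thm:low}(a).

The slow decay of the weights is needed.

\begin{theorem}\label{thm:sharp}
Let $K$ be a tree kernel with $c_{k+1}/c_k\to q\in(0,1)$. Take $Q=G$, $dP/dQ=\frac12+\phi$, $\cH_0=\cH$, $B=\infty$ and $n_+=n_-=2^k$. For every sequence with $\lambda\to0$ and $n\lambda\to\infty$, the regret of $\hat f_\lambda$ fails to converge to zero in probability.
\end{theorem}
If $c_{k+1}/c_k\to1$, then $c_k/t_k\to0$. Thus, among tree kernels with a limiting ratio $q\in(0,1]$, problem \eqref{eq:full} tuned as in \eqref{eq:window} is consistent for all densities if and only if $q=1$.

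The weights with $t_k=1/\log(e+k)$ satisfy $kc_k/t_k\to0$. Combining Propositions~\ref{prop:risk} and~\ref{prop:gap} with Theorems~\ref{thm:low} and~\ref{thm:tree} separates the two approximations.

\begin{corollary}\label{cor}
Use the tree kernel with $t_k=1/\log(e+k)$, $B=n$ and $\lambda=n^{-1/2}$. Let $\hat f$ be the full-rank solution. Let $\tilde f$ use $d$ uniformly sampled landmarks, where $d\to\infty$ and $d=o(n)$. For every $(P,Q)\in\cP$,
\[
R(\tilde f)-R(\hat f)=\oP(1),\qquad \Reg(\hat f)=\oP(1),\qquad \AUC(\hat f)-\AUC(\tilde f)\ge\Delta_0-\oP(1),
\]
and $\Delta_0>0$ on an open dense subset of $\cP$.
\end{corollary}

\section{Application}\label{sec:app}
We verify \eqref{eq:crit} in three models with $Q=G$. In each, $\eta$ has no atoms, so $\Delta_0>0$ for every admissible kernel.

\paragraph{Bounded likelihood ratio.}
Let $\ell=\frac12+\phi$, and take $s=\frac12$ and $t=1.1$. Then $Q(\ell>s)=1$ and $P(\ell<t)=0.48<s$.

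\paragraph{Partly detectable positives.}
Let $P=(1-\theta)G+\theta N_p(\nu,I)$ with $\nu\ne0$ and $0<\theta<\frac12$. Take $s=1-\theta$, so that $Q(\ell>s)=1$. Since
\[
P(\ell\le1)=(1-\theta)\Phi(\|\nu\|/2)+\theta\Phi(-\|\nu\|/2)<s,
\]
any $t$ slightly above one works.

\paragraph{Binormal model with a weak signal.}
Let $P=N_p(\nu,I)$ with $0<\theta=\|\nu\|\le\frac15$. Choose $s$ with $Q(\ell>s)=1-\theta/8$, and let $t=e^{\theta/7}$. Then $tQ(\ell>s)>1$ and $P(\ell<t)\le\Phi(1/7)<0.56$. The bound $\Phi(-z)\le\frac12e^{-z^2/2}$ gives
\[
s\ge\exp\big\{-\theta\sqrt{2\log(4/\theta)}-\theta^2/2\big\}>0.6,
\]
so $sQ(\ell>s)>0.58$.

\section{Concluding Remarks}\label{sec:con}
Sampling pairs and sampling landmarks have the same limiting effect on the hinge risk, namely none, but they can have different effects on the AUC. By Corollary~\ref{cor}, convergence of the hinge loss cannot by itself certify that a low-rank ROC--SVM ranks as well as the exact one.

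Our results have limits. We give no numerical lower bound on $\Delta$, which may be small, so they do not contradict the good empirical performance reported by \citet{bae}. The kernel is fixed as $n$ grows, and the optimization problem is solved exactly. Theorem~\ref{thm:tree} has no rate, and the error terms in its proof decay slowly. It would be useful to know the exact limiting AUC for the Gaussian kernel, and whether a continuous radial kernel can be consistent throughout \eqref{eq:window}.

\section*{Appendix}
We use symmetrization, contraction, Sauer's lemma and the bounded differences inequality in their standard forms \citep{blm}. Probabilities of suprema are outer probabilities where necessary. The empirical laws of the two samples are $\hat P$ and $\hat Q$.

\subsection*{A.1 Preliminaries and proof of Proposition~\ref{prop:risk}}
Let $\omega_i$ be the total weight of the pairs that contain the index $i$. These weights sum to one over each class. Multinomial moments give
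\begin{equation}\label{eq:mom}
\E\{\omega_{ij}(\omega_i+\omega_j)\}\le\frac{2/B+1/n_++1/n_-}{n_+n_-}\le\frac{4M}{n\,n_+n_-},
\qquad\text{so}\qquad \E\sum_{i=1}^n\omega_i^2\le\frac{4M}n .
\end{equation}
Call $w\in\mathbb{R}^n$ a \emph{dual vector} for $u\in\mathbb{R}^n$ if
\[
w_i=\sum_j\omega_{ij}\gamma_{ij}\quad(i\in I_+),\qquad w_j=-\sum_i\omega_{ij}\gamma_{ij}\quad(j\in I_-),
\]
for some numbers with $\one\{u_i-u_j<1\}\le\gamma_{ij}\le\one\{u_i-u_j\le1\}$. Equivalently, $-w$ is a subgradient at $u$ of $L(u)=\sum\omega_{ij}[1-u_i+u_j]_+$. A dual vector has $|w_i|\le\omega_i$ and $\sum_iw_i=0$.

The optimality conditions, and comparison with $f=0$, give a dual vector $w$ for $(\hat f_\lambda(x_i))_i$ with
\begin{equation}\label{eq:kkt}
\lambda\hat f_\lambda=\Pi\hat g,\qquad \hat g=\sum_iw_iK_{x_i}=\sum_{i,j}\omega_{ij}\gamma_{ij}\xi(x_i,x_j),\qquad \|\hat f_\lambda\|^2\le2/\lambda .
\end{equation}

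To bound deviations of $\hat\pi$, put $\bar\pi=\hat P\otimes\hat Q$ and write
\begin{equation}\label{eq:split}
\hat\pi-\pi=(\hat\pi-\bar\pi)+(\bar\pi-\pi).
\end{equation}
Given the data, $\hat\pi$ is the empirical law of $B$ independent draws from $\bar\pi$. The measure $\bar\pi$ is an average of empirical laws of $\min(n_+,n_-)$ disjoint, hence independent, pairs \citep{hoe}. Distribution-free bounds on expected suprema for i.i.d.\ samples therefore apply to both terms.

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
By \eqref{eq:split}, symmetrization and contraction,
\[
\sup_{\|f\|^2\le2/\underline\lambda_n}|\hat R(f)-R(f)|=\OP\{(n\underline\lambda_n)^{-1/2}\}=\oP(1).
\]
Fix $h\in\cH$. Since $\sum_i(h-\Pi h)(x_i)^2\le\cE_2\|h\|^2$, \eqref{eq:mom} and Cauchy--Schwarz give
\[
|\hat R(\Pi h)-\hat R(h)|\le\sum_i\omega_i|(h-\Pi h)(x_i)|=\oP(1).
\]
Hence $\hat R(\hat f_\lambda)\le\hat R(\Pi h)+\bar\lambda_n\|h\|^2/2=R(h)+\oP(1)$. Finally, $\inf_{h\in\cH}R(h)=R^*$, because $R$ is Lipschitz on $L^1(\mu)$ and $\cH$ is dense there.
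\end{proof}

\subsection*{A.2 Proof of Proposition~\ref{prop:gap}}
Put $\alpha(x)=Q\{\eta>\eta(x)\}$ and $\beta(x)=P\{\eta<\eta(x)\}$. If $\eta$ has no atoms, then $\alpha$ is uniform under $Q$ and $\beta$ is uniform under $P$. Let
\[
\zeta(f)=(\mu\otimes\mu)\{\eta(x)>\eta(x'),\ f(x)\le f(x')\}.
\]
By \eqref{eq:reg}, $\zeta(f)\le(\mu\otimes\mu)\{0<\delta\eta<s\}+2\Reg(f)/s$ for every $s>0$. Thus $\zeta\to0$ whenever $\Reg\to0$.

\begin{lemma}\label{lem:limit}
Suppose $\eta$ has no atoms and $\Reg(f_k)\to0$. Then $\tau(f_k)\to0$. Along a subsequence, $g_{f_k}\to g=\int K_x\rho(x)\,d\mu(x)$ in $\cH$, where $\rho=\eta a-(1-\eta)b$ and $\int\rho\,d\mu=0$. Here $a$ is a nonincreasing and $b$ a nondecreasing function of $\eta$, both take values in $[0,1]$, and almost everywhere
\begin{equation}\label{eq:sign}
a\ge\alpha,\qquad b\ge\beta,\qquad \{a(x)-\alpha(x')\}\{b(x')-\beta(x)\}\ge0 .
\end{equation}
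\end{lemma}
\begin{proof}
Write $\zeta_k=\zeta(f_k)$. The pairs on which $\delta f_k$ and $\delta\eta$ have different signs have measure at most $2\zeta_k$. So every atom of $f_k$ has $\mu$-mass at most $\sqrt{2\zeta_k}$, which gives $\tau(f_k)\to0$. For the same reason, $\alpha_k(x)=Q\{f_k>f_k(x)\}$ and $\beta_k(x)=P\{f_k<f_k(x)\}$ converge to $\alpha$ and $\beta$ in $L^1(\mu)$.

Define $a_k(x)=Q\{f_k>f_k(x)-1\}$ and $b_k(x)=P\{f_k<f_k(x)+1\}$. By Fubini's theorem, $g_{f_k}=\int K_x\rho_k\,d\mu$ with $\rho_k=\eta a_k-(1-\eta)b_k$, and $\int\rho_k\,d\mu=0$. The functions $a_k,b_k,\alpha_k,\beta_k$ satisfy \eqref{eq:sign}: both factors of the product are nonnegative if $\delta f_k(x,x')<1$, and both are nonpositive otherwise.

It remains to find $L^1$ limits of $a_k$ and $b_k$. Let $S=\{a_k>s\}$, and let $S^*$ be a sublevel set of $\eta$ with the same $\mu$-mass. Every pair $(x,x')\in(S\setminus S^*)\times(S^*\setminus S)$ has $\eta(x)>\eta(x')$ and $f_k(x)<f_k(x')$. The two factors have equal mass, so $\mu(S\triangle S^*)\le2\sqrt{\zeta_k}$. Integrating over $s\in[0,1]$ shows that $a_k$ is within $2\sqrt{\zeta_k}$ in $L^1(\mu)$ of a nonincreasing $[0,1]$-valued function of $\eta$. The analogous statement holds for $b_k$. Helly's selection theorem gives the limits, and \eqref{eq:sign} passes to them along an almost everywhere convergent subsequence.
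\end{proof}

Suppose $\eta$ has no atoms and $\Delta_0=0$. Applying the lemma to a minimizing sequence gives $g=0$, so $\int h\rho\,d\mu=0$ for all $h\in\cH$. Since $\rho$ is bounded and $\cH$ is dense in $L^1(\mu)$, we obtain the balance equation
\begin{equation}\label{eq:bal}
\eta a=(1-\eta)b\qquad\mu\text{-almost everywhere}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gap}(ii)]
Suppose $\Delta_0=0$. Note that $Q(\ell>s)>0$ and $P(\ell<t)<sQ(\ell>s)\le1$. Take $x$ with $\beta(x)$ slightly above $P(\ell<t)$, and $x'$ with $\alpha(x')$ slightly below $Q(\ell>s)$. Such pairs have positive $\pi$-measure, and they satisfy $\ell(x)>t$ and $\ell(x')>s$. By \eqref{eq:bal}, \eqref{eq:sign} and \eqref{eq:crit},
\[
a(x)\le1/t<\alpha(x'),\qquad b(x')=\ell(x')a(x')\ge s\,\alpha(x')>\beta(x).
\]
This contradicts the last inequality in \eqref{eq:sign}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}(i)]
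The quantities $\Reg(f)$, $g_f$ and $\tau(f)$ are Lipschitz in $(P,Q)$, uniformly in $f$. Hence $\Delta$ and $\Delta_0$ are continuous, and only density needs proof.

\emph{Step 1: a dense set with $\Delta_0>0$.}
Consider pairs $(P_0,Q)$ whose $G$-densities are positive and constant on the cells of some level $k\ge1$. Require that the ratios $P_0(C)/Q(C)$ be distinct, that each $Q(C)$ be rational, and that each $P_0(C)$ be irrational. These pairs are dense in $\cP$. Let $C^*$ be the cell with the largest ratio. Then $a^*=Q(C^*)/P_0(C^*)$ is irrational and lies in $(0,1)$.

Put $dP_\theta=(1-\theta)\,dP_0+2\theta\phi\,dG$. For $\theta>0$ the likelihood ratio of $(P_\theta,Q)$ has no atoms, and it converges uniformly to that of $(P_0,Q)$ as $\theta\to0$. Suppose $\Delta_0(P_\theta,Q)=0$ along a sequence $\theta\to0$, and take $a,b$ as in \eqref{eq:bal}. We ignore null sets. Both functions are positive by \eqref{eq:sign}. If $x,y$ lie in one cell and $\eta(x)<\eta(y)$, then
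\[
\frac{a(x)}{a(y)}\cdot\frac{b(y)}{b(x)}=\frac{\ell(y)}{\ell(x)}=1+o(1),
\]
and both factors are at least one. So $a$ and $b$ oscillate by $o(1)$ on every cell. On $C^*$ the supremum of $\beta$ is one, so there $b=1-o(1)$ and $a=a^*+o(1)$.

For small $\theta$, the ranges of $\alpha$ on the cells are consecutive intervals whose endpoints are rational and independent of $\theta$. Hence $a^*$ is interior to the range of $\alpha$ on some cell $C$. Apply \eqref{eq:sign} with $x'\in C$ and with $x$ ranging over $C^*$. If $\alpha(x')$ is near the upper end of its range, we get $b(x')\le\inf_{C^*}\beta=1-P_\theta(C^*)$. If it is near the lower end, we get $b(x')\ge\sup_{C^*}\beta=1$. Thus $b$ oscillates by at least $P_\theta(C^*)$ on $C$, a contradiction. So $\Delta_0(P_\theta,Q)>0$ for all small $\theta>0$.

\emph{Step 2: from $\Delta_0$ to $\Delta$.}
Fix a pair $(P,Q)$ with $\Delta_0>0$ constructed in Step 1. Let $P_1$ have $G$-density proportional to $\sum_j2^{-j}|\phi-r_j|^{-1/2}$, where $(r_j)$ enumerates the rationals in $(0,1)$. Let $\ell_\theta$ be the likelihood ratio of $((1-\theta)P+\theta P_1,Q)$. For almost every pair $(x,x')$, the affine function $\theta\mapsto\ell_\theta(x)-\ell_\theta(x')$ is nonzero at zero, so it has at most one root. Hence $\ell_\theta$ has no atoms for all but countably many $\theta$. Take such a $\theta>0$, arbitrarily small, so that $\Delta_0>0$ persists. The new likelihood ratio is finite almost everywhere and essentially unbounded on every cell. We show that the new pair has $\Delta>0$.

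Otherwise Lemma~\ref{lem:limit} gives $f_k$ and $\lambda_k\ge0$ with $\Reg(f_k)\to0$ such that $g_{f_k}$ and $\lambda_kf_k$ both converge to $g$ in $\cH$, hence uniformly. Suppose $g$ is not constant. By admissibility there are cells $C,C'$ with $\sup_Cg<\inf_{C'}g$. For large $k$, $f_k(x)<f_k(x')$ on all of $C\times C'$. But $\eta(x)>\eta(x')$ on a subset of $C\times C'$ of positive measure, which contradicts $\zeta(f_k)\to0$. So $g$ is constant, and $\|g\|^2=\int g\rho\,d\mu=0$. Then $g_{f_k}\to0$, which forces $\Delta_0=0$, a contradiction.
\end{proof}

\subsection*{A.3 Proof of Theorem~\ref{thm:low}}
Let $1\le d\le n$. Let $\mathcal V$ be either a fixed linear space of functions of dimension $d$, or the union of the spaces $\mathrm{span}\{K_{x_i}:i\in I\}$ over all index sets $I$ of size $d$.

\begin{lemma}\label{lem:transfer}
There is a random variable $Z$ with $\E Z=O\{\sqrt{(d/n)\log(en/d)}\}$ such that, for all $\lambda>0$, $v\in\mathcal V$ and $\varepsilon\ge0$, the solution $f=\hat f_\lambda$ satisfies
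\begin{equation}\label{eq:transfer}
\|\hat g-g_f\|\le4\pi(|\delta f-1|\le2\varepsilon)+6(\pi+\hat\pi)(|\delta f-\delta v|>\varepsilon)+3Z .
\end{equation}
The implied constant depends only on $M$.
\end{lemma}
\begin{proof}
Let $Z$ be the supremum of $\|\int_S\xi\,d(\hat\pi-\pi)\|$ and $|\hat\pi(S)-\pi(S)|$ over the sets $S=\{\delta v\in J\}$, with $v\in\mathcal V$ and $J$ an interval.

For a fixed space these sets have VC dimension $O(d)$. The norm of a Rademacher average of $k$ bounded Hilbert space vectors has mean $O(k^{-1/2})$, and by bounded differences it is sub-Gaussian with variance factor $O(1/k)$. For an i.i.d.\ sample of size $k$, symmetrization and Sauer's lemma then bound the expected supremum by $O\{\sqrt{(d/k)\log(e+k/d)}\}$. This applies to both terms of \eqref{eq:split}.

For the union, first fix $I$. The first term of \eqref{eq:split} is treated conditionally on the data, as before. For the second, condition on $(x_i)_{i\in I}$ and replace these points in $\bar\pi$ by independent copies, at a cost of $O(d/n)$. By bounded differences, both suprema are sub-Gaussian about their conditional means with variance factor $O(1/n)$. Taking the maximum over at most $(en/d)^d$ sets $I$ gives the stated bound on $\E Z$.

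Now let $S=\{\delta v<1-\varepsilon\}$, $S'=\{|\delta v-1|\le\varepsilon\}$ and $S''=\{|\delta f-\delta v|>\varepsilon\}$. Outside $S'\cup S''$, both $\gamma_{ij}$ and $\one\{\delta f<1\}$ agree with $\one_S$. Since $\|\xi\|\le2$,
\[
\|\hat g-g_f\|\le Z+2(\pi+\hat\pi)(S'\cup S'')\le3Z+4\pi(S')+2(\pi+\hat\pi)(S'').
\]
Finally, $\pi(S')\le\pi(|\delta f-1|\le2\varepsilon)+\pi(S'')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Write $f=\hat f_\lambda$. In view of \eqref{eq:gap} and $\|\lambda f\|\le\sqrt{2\lambda}$, it suffices to show that
\[
\|\lambda f-g_f\|\le4\tau(f)+\oP(1)\quad\text{uniformly in }\lambda\in\Lambda_n .
\]
By \eqref{eq:mom} and \eqref{eq:kkt},
\[
\|\lambda f-\hat g\|^2=w^\top(\bK-\tilde\bK)w\le\cE_2\sum_i\omega_i^2=\oP(1),
\]
so it remains to bound $\|\hat g-g_f\|$. In case (a), apply \eqref{eq:transfer} with $v=f$ and $\varepsilon=0$.

In case (b), let $K(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$. Every $f\in\cH$ extends to an entire function with $|f(z)|\le\|f\|\exp(2\|\mathrm{Im}\,z\|^2/\sigma^2)$ \citep[Section 4.4]{sc}. Here $\|f\|\le\sqrt2\,n^{M/2}$. Fix a ball $O$ of radius $r$ about the origin, and let $v$ be the Taylor polynomial of $f$ of degree $k=\lceil\log^2n\rceil$. Cauchy's estimate along complex lines through the origin gives
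\[
|\delta f-\delta v|\le\varepsilon:=A_rn^{M/2}2^{-k}\quad\text{on }O\times O,
\]
for a constant $A_r$. This $\varepsilon$ is eventually smaller than every negative power of $n$. The polynomials of degree at most $k$ form a fixed space of dimension $o(n)$, so $Z=\oP(1)$.

We use the following form of Cartan's minimum modulus theorem \citep[Chapter I, Theorem 11]{levin}. For all $r,\theta>0$ there is a constant $A$ with this property: if $\varphi$ is entire, $|\varphi(0)|=1$, and $|\varphi|\le N$ on $\{|z|\le12r\}$, then $|\varphi|\ge N^{-A}$ on $[0,2r]$ outside a set of length $\theta$.

Apply it to $\varphi(z)=f(x'+zu)-f(x')-1$, for $x'\in O$ and unit vectors $u$. We have $\varphi(0)=-1$, and $N$ is polynomial in $n$. Integrating in polar coordinates about $x'$, and then letting $\theta\to0$, shows that the Lebesgue measure of $\{|\delta f-1|\le2\varepsilon\}\cap(O\times O)$ tends to zero uniformly in $f$. By absolute continuity, so does its $\pi$-measure. Thus \eqref{eq:transfer} gives
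\[
\|\hat g-g_f\|\le10(\pi+\hat\pi)\{(O\times O)^c\}+\oP(1)
\]
uniformly in $\lambda$. Since $\E\hat\pi=\pi$, letting $r\to\infty$ completes the proof.
\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{thm:tree}}
For $\epsilon>0$ and $z\in\mathbb{R}^n$, let $U(z)$ minimize $L(u)+\|u-z\|_2^2/(2\epsilon)$, and put $W(z)=\{U(z)-z\}/\epsilon$. Thus $w=W(z)$ if and only if $w$ is a dual vector for $z+\epsilon w$. We write $W_\epsilon$ when $\epsilon$ varies. The next lemma is an instance of the link between order preservation and $\ell_1$ contraction \citep{ct}.

\begin{lemma}\label{lem:prox}
\begin{enumerate}
\item[(i)] $W_i(z)$ is nonincreasing in $z_i$ and nondecreasing in every other coordinate.
\item[(ii)] $\|W(z)-W(z')\|_1\le2\sum_i\min(|z_i-z_i'|/\epsilon,\ \omega_i)$.
\item[(iii)] $\|W_\epsilon(z)-W_{\epsilon'}(z)\|_1\le4|\epsilon-\epsilon'|/\epsilon'$.
\item[(iv)] Replacing one sampled pair changes $W(z)$ by at most $4/B$ in $\ell_1$.
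\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=U(z)$ and $u'=U(z')$, with dual vectors $w=W(z)$ and $w'=W(z')$. Put $S=\{l:u_l>u'_l\}$. Only pairs with exactly one end in $S$ contribute to $\sum_{l\in S}(w_l-w'_l)$. If that end is the positive index $i$, then $u_i-u_j>u_i'-u_j'$, so $\gamma_{ij}\le\gamma'_{ij}$. If it is the negative index, then $\gamma_{ij}\ge\gamma_{ij}'$. Each contribution is nonpositive, and therefore
\[
\sum_l[u_l-u'_l]_+\le\sum_l[z_l-z'_l]_+ .
\]
So $U$ preserves order and is an $\ell_1$ contraction. It also preserves the sum of the coordinates.

Raising $z_i$ by $s>0$ thus raises all coordinates of $U$, by $s$ in total. Hence $W_i$ falls by at most $s/\epsilon$, and the other coordinates of $W$ rise by the same total amount. Also, $W_i$ ranges over an interval of length $\omega_i$. This proves (i), and (ii) follows by changing one coordinate at a time.

Part (iii) follows from (ii), $\|W_\epsilon(z)\|_1\le2$, and the identity $W_\epsilon(z)=W_{\epsilon'}\{z+(\epsilon-\epsilon')W_\epsilon(z)\}$.

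For (iv), let $U^0$ be the map with one draw $(i,j)$ deleted and the other weights unchanged. It is also an $\ell_1$ contraction, and $U(z)=U^0\{z+\epsilon\gamma_{ij}(e_i-e_j)/B\}$. So $\|U(z)-U^0(z)\|_1\le2\epsilon/B$. Apply this to the old pair and to the new one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Write $f=\hat f_\lambda$. All error terms below are uniform over \eqref{eq:window}. Let $\kappa=\int\min(\eta,1-\eta)\,d\mu$. If $\kappa=0$, then $R^*=0$, and $\Reg(f)\le R(f)=\oP(1)$ by Proposition~\ref{prop:risk}. Assume from now on that $\kappa>0$.

Put $N_n=1$ if $B=\infty$, and $N_n=\log n$ otherwise. By hypothesis,
\[
s_n=1/\log n+N_n\sup\{c_k/t_k:k\ge\tfrac12\log_2n\}\to0.
\]
Choose a level $m$ with $2^m\asymp n\sqrt{s_n}/N_n$. Then $m\ge\frac12\log_2n$ eventually, and
\begin{equation}\label{eq:m}
N_n2^m/n\to0,\qquad \theta_n:=n2^{-m}c_{m+1}/t_{m+1}\to0 .
\end{equation}
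Set $\epsilon=t_{m+1}/\lambda$, so that $\epsilon/n\to0$. Since $t_{k+1}/t_k\to1$, we also have $\epsilon\ge t_{m+1}\ge2^{-m}\ge1/n$ eventually.

\emph{Step 1: the deep levels act only on the diagonal.}
Write $w(C)=\sum_{x_i\in C}w_i$. By \eqref{eq:kkt}, $f(x)=\lambda^{-1}\sum_kc_kw(C_k(x))$. Let $v(x)$ be the same sum over $k\le m$, and put $z_i=v(x_i)$. Then
\[
f(x_i)=z_i+r_i+\epsilon w_i,\qquad
\frac{|r_i|}{\epsilon}\le\bar r_i:=\frac1{t_{m+1}}\sum_{k>m}c_k\sum_{l\ne i}\omega_l\one\{x_l\in C_k(x_i)\}.
\]
In particular $w=W(z+r)$.

The maximal function $\mu^*(x)=\sup_k2^k\mu(C_k(x))$ is finite $G$-almost everywhere by martingale convergence, hence $\mu$-almost everywhere. We have
\[
\E(\bar r_i\mid\omega,x_i)\le t_{m+1}^{-1}\sum_{k>m}c_k\,\mu(C_k(x_i))\le\mu^*(x_i)\theta_n/n .
\]
So $\E\sum_i\min(\bar r_i,\omega_i)\le T\theta_n+\mu(\mu^*>T)$ for every $T$. Lemma~\ref{lem:prox}(ii) yields
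\begin{equation}\label{eq:s1}
\|w-W(z)\|_1=\oP(1).
\end{equation}
Likewise, for fixed $x$, $n|f(x)-v(x)|/\epsilon$ is bounded by a variable that is free of $\lambda$ and has mean at most $\mu^*(x)\theta_n$. By dominated convergence,
\begin{equation}\label{eq:test}
\int\min(1,n|f-v|/\epsilon)\,d\mu=\oP(1).
\end{equation}

\emph{Step 2: averaging over the sampled pairs.}
For a deterministic argument and a fixed $\epsilon$, let $\bar W$ be the expectation of $W$ over the sampled pairs. We claim that
\begin{equation}\label{eq:s2}
\sum_{C\in\cC_m}\Big|\sum_{x_i\in C}\{W_i(z)-\bar W_i(z)\}\Big|=\oP(1).
\end{equation}
This is trivial if $B=\infty$. Otherwise condition on the predictors. Our $z$ depends on the sampled pairs, so we prove \eqref{eq:s2} uniformly over $\epsilon\in[1/n,n]$ and over all vectors that are constant on level-$m$ cells and bounded by $n$. These include $z$, as $|v|\le1/\lambda$.

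By Lemma~\ref{lem:prox}(ii) and (iii), rounding the $2^m+1$ parameters to a grid of mesh $n^{-3}$ changes the left side by $O(1/n)$. Fix a grid point and a sign for each cell. By Lemma~\ref{lem:prox}(iv) and bounded differences, the signed sum exceeds $s>0$ with probability at most $\exp(-Bs^2/8)$. By \eqref{eq:m}, the number of choices is $\exp\{O(2^m\log n)\}=e^{o(n)}$. A union bound proves the claim.

\emph{Step 3: the averaged weights are monotone in the score.}
Let $i,i'$ lie in the same class, with $z_i\le z_{i'}$. Let $z'$ be $z$ with these two coordinates swapped. By exchangeability of the sampled pairs, $\bar W(z')$ is $\bar W(z)$ with the same swap. Lemma~\ref{lem:prox}(i) and (ii) then give
\[
0\le\bar W_i(z)-\bar W_{i'}(z)\le2(z_{i'}-z_i)/\epsilon .
\]
By interpolation, there are $(2n/\epsilon)$-Lipschitz functions $a,b:\mathbb{R}\to[0,1]$, depending on $z$ and $\epsilon$, such that $a$ is nonincreasing, $b$ is nondecreasing, and
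\[
\bar W_i(z)=a(z_i)/n_+\quad(i\in I_+),\qquad \bar W_j(z)=-b(z_j)/n_-\quad(j\in I_-).
\]

We also need $a+b$ bounded below. Let $\chi(s)=\min(1,[1-s]_+)$. Since $|U_l(z)-z_l|\le\epsilon\omega_l$, the coefficients of $W(z)$ satisfy $\gamma_{ij}\ge\chi(z_i-z_j)-\epsilon(\omega_i+\omega_j)$. Taking expectations at a fixed argument and using \eqref{eq:mom}, we get $a(z_i)\ge a_0(z_i)$ and $b(z_j)\ge b_0(z_j)$, where
\[
a_0(s)=\int\chi(s-v)\,d\hat Q-\frac{4M\epsilon}n,\qquad b_0(s)=\int\chi(v-s)\,d\hat P-\frac{4M\epsilon}n .
\]
Replace $a$ by $\max(a,a_0)$ and $b$ by $\max(b,b_0)$. This keeps all the properties above, because $a_0$ and $b_0$ are $1$-Lipschitz and monotone in the same directions. By \eqref{eq:m},
\begin{equation}\label{eq:cells}
\sum_{C\in\cC_m}\big\{|\hat P(C)-P(C)|+|\hat Q(C)-Q(C)|\big\}=\OP(\sqrt{2^m/n})=\oP(1).
\end{equation}
Consequently, for all $s$,
\begin{equation}\label{eq:lower}
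a(s)+b(s)\ge\hat Q(v\ge s)+\hat P(v\le s)-o(1)\ge\sum_{C\in\cC_m}\min\{\hat P(C),\hat Q(C)\}-o(1)\ge\kappa-\oP(1).
\end{equation}
Put $\psi(x,s)=\eta(x)a(s)-\{1-\eta(x)\}b(s)$. Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:cells} gives
\begin{equation}\label{eq:s3}
\sum_{C\in\cC_m}\Big|w(C)-\int_C\psi(x,v(x))\,d\mu(x)\Big|=\oP(1).
\end{equation}

\emph{Step 4: no cancellation inside coarse cells.}
We use a tree version of the $L^1$ estimate of \citet{bs}. For a cell $C$ of level $k$, let $v_C$ be the value on $C$ of $\lambda^{-1}\sum_{l\le k}c_lw(C_l(\cdot))$. If $C'$ is a child of $C$, then $v_{C'}-v_C=c_{k+1}w(C')/\lambda$ has the sign of $w(C')$. So $w(C')\sigma(v_{C'})\ge w(C')\sigma(v_C)$ for every nondecreasing $\sigma:\mathbb{R}\to[-1,1]$. Fix a level $l\le m$ and a cell $D\in\cC_l$. Summing over children and iterating gives
\begin{equation}\label{eq:kato}
\sum_{C\in\cC_m,\,C\subseteq D}w(C)\sigma(v_C)\ge w(D)\sigma(v_D)\ge-|w(D)| .
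\end{equation}

Let $\eta_D$ be the $\mu$-average of $\eta$ on $D$, taken to be zero if $\mu(D)=0$, and let $\eta_l$ be the resulting step function. The function $\psi_D=\eta_Da-(1-\eta_D)b$ is nonincreasing. Taking $\sigma=-\mathrm{sign}\,\psi_D$ in \eqref{eq:kato} gives
\[
\sum_{C\subseteq D}\mu(C)|\psi_D(v_C)|\le|w(D)|+\sum_{C\subseteq D}|w(C)-\mu(C)\psi_D(v_C)| .
\]
On $D$ we have $|\psi(x,\cdot)-\psi_D|\le2|\eta(x)-\eta_D|$. Summing over $D$ and using \eqref{eq:s3},
\[
\int|\psi(x,v(x))|\,d\mu\le\sum_{D\in\cC_l}|w(D)|+4\|\eta-\eta_l\|_{L^1(\mu)}+\oP(1).
\]
Now $c_l\sum_Dw(D)^2\le w^\top\bK w=\|\lambda f\|^2\le2\bar\lambda_n$, so the first term tends to zero for fixed $l$. The second tends to zero as $l\to\infty$. Hence the left side is $\oP(1)$.

\emph{Step 5: conclusion.}
By \eqref{eq:test} and the Lipschitz property of $a$ and $b$, we also have $\int|\psi(x,f(x))|\,d\mu=\oP(1)$. By \eqref{eq:lower}, with probability tending to one, $h=b/(a+b)$ is well defined and nondecreasing. Since $\psi=(a+b)(\eta-h)$, we obtain $\int|\eta-h(f)|\,d\mu=\oP(1)$. If $f(x)\le f(x')$, then
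\[
[\eta(x)-\eta(x')]_+\le|\eta(x)-h(f(x))|+|\eta(x')-h(f(x'))| .
\]
By \eqref{eq:reg}, $\Reg(f)\le4\int|\eta-h(f)|\,d\mu=\oP(1)$.
\end{proof}

\subsection*{A.5 Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Write $f=\hat f_\lambda$ and $\varepsilon=c_k/(n_+\lambda)$, and suppose that $\Reg(f)=\oP(1)$. Let $F$ be the distribution function of $f$ under $G$. Since $\eta$ is increasing in $\phi$,
\begin{equation}\label{eq:ranks}
\int|F(f)-\phi|\,dG\le2\zeta(f)=\oP(1).
\end{equation}

\emph{Step 1: the scores do not concentrate at scale $\varepsilon$.}
Fix an integer $N\ge4$ and a nondegenerate interval $I\subset(0,1-1/N]$. We show that, with probability tending to one, the interval $F^{-1}(I)$ has length at least $\varepsilon/(3N)$.

Let $S$ be the set on which $\phi$ lies in the middle third of $I$. Call $x\in S$ good if $F(f(x))\in I$. By \eqref{eq:ranks}, the other points of $S$ have $G$-measure $\oP(1)$. Let $s^*$ be the quantile of $F$ of order $1-1/(2N)$, so that $f<s^*$ at good points. Apply symmetrization and contraction to ramp functions of $f-s$, uniformly over $\|f\|,|s|\le\sqrt{2/\lambda}$. As $n\lambda\to\infty$, this gives
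\begin{align*}
\hat P(S\cap\{f>s^*+\tfrac12\})&\le P(S\cap\{f>s^*\})+\oP(1)=\oP(1),\\
\hat Q(f>s^*-\tfrac12)&\ge Q(f\ge s^*)-\oP(1)\ge1/(2N)-\oP(1).
\end{align*}
Since $n_+w_i\ge\hat Q\{f>f(x_i)-1\}$, all but $\oP(n)$ of the positives in $S$ have $n_+w_i\ge1/(3N)$.

The number of level-$(k-1)$ cells inside $S$ is of order $n$. With probability bounded away from zero, such a cell contains exactly one training point, and that point is positive. By bounded differences, the number of these cells is of order $n$ with probability tending to one. In only $\oP(n)$ of them do the points that are not good fill a quarter of the $G$-measure. So we can choose one of them, $C$, that is more than three quarters good and whose training point has $n_+w_i\ge1/(3N)$.

On the half $C\setminus C_k(x_i)$ we have $f=v_C$. On the quarter $C_k(x_i)\setminus C_{k+1}(x_i)$ we have $f=v_C+c_kw_i/\lambda$. Both sets contain good points, which proves the claim about $F^{-1}(I)$.

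Now fix $T$, and suppose an interval $J$ of length $4T\varepsilon$ has $G(f\in J)\ge4/N$. Then $J$ contains $F^{-1}([j/N,(j+1)/N])$ for some $1\le j\le N-2$. Inside each of these finitely many intervals $[j/N,(j+1)/N]$, fix more than $12NT$ disjoint intervals $I$. With probability tending to one, their preimages have total length greater than $4T\varepsilon$, so no such $J$ exists. Since $N$ is arbitrary, $\sup_sG(|f-s|\le2T\varepsilon)=\oP(1)$. Hence
\begin{equation}\label{eq:anti}
\pi(|\delta f-1|\le2T\varepsilon)=\oP(1).
\end{equation}

\emph{Step 2: approximation in low dimension.}
Fix $j$, let $m=k-j$, and let $v$ be the truncation of $f$ to levels at most $m$, as in A.4. It lies in a fixed space of dimension $2^{-j}n_+$. With $\hat\mu=\hat P+\hat Q$, we have $|f(x)-v(x)|\le\lambda^{-1}t_{m+1}\hat\mu(C_m(x))$. Every $C\in\cC_m$ has $\mu(C)\le\frac52 2^{-m}$. Also $t_{m+1}/c_k$ is bounded for fixed $j$, because $0<q<1$. Therefore
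\[
\E\int|f-v|\,d(\mu+\hat\mu)=O(\lambda^{-1}t_{m+1}2^{-m})\le A_j\varepsilon
\]
for a constant $A_j$. Apply \eqref{eq:transfer} with $T\varepsilon$ in place of $\varepsilon$, and use \eqref{eq:anti} and Markov's inequality. Since $\hat g=\lambda f$,
\[
\limsup_{n\to\infty}\E\|\lambda f-g_f\|\le6A_j/T+O\big(\sqrt{(j+1)2^{-j}}\big).
\]
Let $T\to\infty$ and then $j\to\infty$. As $\|\lambda f\|\le\sqrt{2\lambda}\to0$, we obtain $\Delta_0\le\Reg(f)+\|g_f\|=\oP(1)$. This contradicts the first example of Section~\ref{sec:app}, where $\Delta_0>0$.
\end{proof}
\end{document}
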